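\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{Sharp uniform error rates of randomized pivots for means of linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the normal approximation of randomly weighted means of a linear process, normalized by their conditional standard deviations, in the worst case over all square summable coefficients. For non-Gaussian innovations, no deterministic weights give a uniform central limit theorem. The multinomial pivot of Cs\"org\H{o}, Nasari and Ould-Haye does, with an error of exact order $n^{-1/4}$, and no exchangeable weights with bounded variance inflation do better. Among all random weights that reproduce, for every linear process, the standard deviation of the mean of $n-m$ observations within a factor $e^{\pm\eps}$, the best error is of exact order $m^{-1/2}\log^{1/3}(1/\eps)$, for $1\le\log(1/\eps)\le m/400$. The upper bounds require a finite third moment of the innovations. The matching lower bounds require a finite fourth moment and nonzero skewness.
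\end{abstract}

\section{Introduction and background}

Building on the i.i.d.\ work \cite{CN}, Cs\"org\H{o}, Nasari and Ould-Haye \cite{CNO} proposed to base inference about the mean $\mu$ of a linear process on the randomized pivot
\begin{equation}\label{Gn}
G_n=\frac{\sum_{j=1}^n|w_j-1|\,(X_j-\mu)}{\big\{\Var_{X|w}\sum_{j=1}^n|w_j-1|X_j\big\}^{1/2}}
\end{equation}
and on its Studentized versions. Here $(w_1,\dots,w_n)$ is multinomial$(n;1/n,\dots,1/n)$ and independent of the data. They proved a central limit theorem (CLT) for each fixed process that has nonnegative autocovariances, or that has summable coefficients and satisfies a nondegeneracy condition. They also pointed to three merits of the method. It restores asymptotic normality for overdifferenced processes. Unlike the ordinary bootstrap, it retains the mean and, broadly, the covariance structure of the data. Their simulations suggested, finally, that it speeds up the convergence to the normal law.

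We determine how far these merits can be taken when the weights must be chosen without knowledge of the process. Our criterion is the Kolmogorov distance between the pivot and the normal law, maximized over all square summable coefficient sequences. For skewed innovations with a finite fourth moment, the best possible orders are as follows.
\begin{center}
\begin{tabular}{l|c}
\hline
Weights & Worst-case error\\
\hline
deterministic & $1$\\
the multinomial weights in (\ref{Gn}) & $n^{-1/4}$\\
exchangeable, with bounded variance inflation & $n^{-1/4}$\\
arbitrary, with bounded variance inflation & $n^{-1/2}$\\
$(m,\eps)$-faithful, $1\le\log(1/\eps)\le m/400$ & $m^{-1/2}\log^{1/3}(1/\eps)$\\
\hline
\end{tabular}
\end{center}
The last line is the main result. Weights are called $(m,\eps)$-faithful if, for every linear process, they give the same standard deviation as the mean of $n-m$ observations, within a factor $e^{\pm\eps}$. Thus that line is the exact trade-off between lost observations, distortion of the covariance structure and normality. It is attained by passing the data through a random filter whose gain is almost constant.

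The closest earlier work on rates is that of Nasari \cite{N} and Nasari and Ould-Haye \cite{NO}, who shift the weights so as to cancel the skewness. In \cite{NO} this gives an error $O(1/n)$ under exponentially decaying coefficients, fifth moments and a Cram\'er-type condition, with a shift tuned to the process. Klartag and Sodin \cite{KS} obtain the rate $1/n$ for typical weighted sums of independent variables. Longla and Peligrad \cite{LP} and Hamadou \emph{et al.}\ \cite{HLMH} let auxiliary noise dominate the dependence, at the price of a slower rate of estimation. Without randomization, the CLT holds as soon as the variance of the partial sums diverges \cite[Theorem 18.6.5]{IL}; weighted sums are treated in \cite{ADGK}. Rates under weak dependence are given in \cite{DMR,J1,J2} and, for Studentized sums, in \cite{CLZ}. These rates all depend on restrictions on the process. We know of no earlier bound for a pivot of $\mu$ that tends to zero uniformly over all square summable coefficients.

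Some of our ingredients are known from other settings. That filtering brings an i.i.d.\ sequence close to normality was studied by Mallows \cite{Ma}, and Popat and Zeger \cite{PZ} used nearly all-pass filters for this purpose in quantization. Random phases underlie surrogate data \cite{T} and random convolution \cite{Ro}. The factorization of the phase in our fourth moment computation is a trigonometric analogue of the one used for the KdV equation (cf.\ \cite{Bo}).

Section \ref{main} contains the uniform CLTs and the lower bounds. Section \ref{CI} applies the optimal filter to Studentized confidence intervals. All proofs are in Section \ref{proofs}.

\section{Uniform CLTs for randomized pivots of the mean}\label{main}

Let $\zeta,\zeta_k$, $k\in\mathbb Z$, be i.i.d.\ with $E\zeta=0$ and $E\zeta^2=1$, and put $\beta:=E|\zeta|^3$. Let $\A$ be the set of nonzero real sequences $a=(a_k)_{k\ge0}$ with $\sum a_k^2<\infty$. For $a\in\A$ we observe
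\begin{equation}\label{model}
X_j=\mu+\sum_{k=0}^\infty a_k\zeta_{j-k},\qquad 1\le j\le n,\quad n\ge2 .
\end{equation}
By \emph{weights} we mean a random vector $v=(v_1,\dots,v_n)$, independent of the innovations, with $\sum_jv_j=1$. Its entries may be negative. Define
\[
\bar X_v:=\sum_{j=1}^nv_jX_j,\qquad \sigma_v^2:=\Var_{X|v}\bar X_v,\qquad G(v):=\frac{\bar X_v-\mu}{\sigma_v}.
\]
We always have $\sigma_v>0$ (cf.\ (\ref{b})). The pivot $G_n$ in (\ref{Gn}) is $G(v^{(n)})$, where
\[
v^{(n)}_j:=|w_j-1|\Big/\sum_{l=1}^n|w_l-1| .
\]
If all $w_l$ equal $1$, then (\ref{Gn}) is undefined, and we put $v_j^{(n)}=1/n$. The \emph{variance inflation} of $v$ is
\[
K:=n\,E\sum_{j=1}^nv_j^2\ \ge1 .
\]
For i.i.d.\ data it is the ratio of the variance of $\bar X_v$ to that of the sample mean $\bar X_n$.

\medskip\noindent\textbf{Notations.} We write $P_{X|v}$ for probability given the weights, $P_{X,v}$ for joint probability, and $\Phi$ for the standard normal distribution function. The unconditional and conditional errors are
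\begin{align*}
\Delta(v,a)&:=\sup_t|P_{X,v}(G(v)\le t)-\Phi(t)|, & R(v)&:=\sup_{a\in\A}\Delta(v,a),\\
\Delta^c(v,a)&:=E\sup_t|P_{X|v}(G(v)\le t)-\Phi(t)|, & R^c(v)&:=\sup_{a\in\A}\Delta^c(v,a).
\end{align*}
Since $R\le R^c$, we bound $R^c$ from above and $R$ from below. The letters $c,C$ denote positive absolute constants, and $c_\zeta,C_\zeta$ denote positive constants that depend only on the law of $\zeta$. Their values may change from line to line.

\medskip
The lower bounds on rates are proved under the condition
\begin{equation}\label{S}
E\zeta^4<\infty\qquad\text{and}\qquad\kappa:=E\zeta^3\ne0 .
\end{equation}

\begin{thm}\label{lower}
(A) If $v$ is deterministic, then $R(v)\ge\sup_t|P(\zeta\le t)-\Phi(t)|$.

\noindent(B) If (\ref{S}) holds, $K<\infty$ and $v$ is exchangeable, then $R(v)\ge c_\zeta(Kn)^{-1/4}$.

\noindent(C) If (\ref{S}) holds and $K<\infty$, then $R(v)\ge c_\zeta K^{-1/4}n^{-1/2}$.
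\end{thm}

By part (A), a uniform CLT for non-Gaussian innovations requires randomization. The next theorem shows that the randomization of \cite{CNO} is enough, and that the restrictions on the coefficients in Theorem 2.1 of \cite{CNO} can all be dropped.

\begin{thm}\label{multi}
(A) We have $R^c(v^{(n)})\to0$ as $n\to\infty$. If $\beta<\infty$, then
\[
R^c(v^{(n)})\le C\beta\,n^{-1/4}.
\]
(B) If (\ref{S}) holds, then $R(v^{(n)})\ge c_\zeta n^{-1/4}$.

\noindent(C) If (\ref{S}) holds and $0<\eta_n\to0$, then there is a single $a\in\A$ such that
\[
\Delta(v^{(n)},a)>\eta_nn^{-1/4}\quad\text{for infinitely many }n .
\]
Such sequences $a$ form a residual subset of $\ell^2$.
\end{thm}

Part (C) shows that the exponent $1/4$ cannot be improved even when the process is held fixed.

The multinomial weights may change the order of the variance. For $X_j=\mu+\zeta_j-\zeta_{j-1}$, the sample mean has standard deviation $\sqrt2/n$, whereas $\sigma_{v^{(n)}}$ is of order $n^{-1/2}$ in probability. We therefore ask how exactly a randomization can preserve the variance while still producing normality.

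Let $1\le m<n$ and $N:=n-m$. We call $v$ \emph{$(m,\eps)$-faithful} if, with probability one,
\begin{equation}\label{faithful}
e^{-\eps}\le\frac{\sigma_v}{(\Var\bar X_N)^{1/2}}\le e^{\eps}\qquad\text{for all }a\in\A .
\end{equation}
Given a random vector $u=(u_0,\dots,u_m)$, independent of the innovations and with $\sum u_j=1$, define the filtered data
\begin{equation}\label{Y}
Y_t:=\sum_{j=0}^mu_jX_{t+j},\qquad1\le t\le N .
\end{equation}
Their average is of the form $\bar X_v$. We say that these weights $v$ are generated by $u$.

\begin{thm}\label{optimal}
Let $\ell:=\log(1/\eps)$ satisfy $1\le\ell\le m/400$, and let $n>m$.

\noindent(A) There is a random filter $u$, whose law depends only on $m$ and $\eps$, such that the weights $v$ generated by it are $(m,\eps)$-faithful and, whenever $\beta<\infty$,
\[
R^c(v)\le C\beta\,m^{-1/2}\ell^{1/3}.
\]
(B) If (\ref{S}) holds, then all $(m,\eps)$-faithful weights $v$ satisfy
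\[
R(v)\ge c_\zeta\,m^{-1/2}\ell^{1/3}.
\]
\end{thm}

The filter in part (A) is explicit; see (\ref{phi}) and (\ref{U}).

\begin{remark}
Fix $0<\delta<1$ and $0<\eps\le1/e$, and take $m=\lfloor\delta n\rfloor$. Then part (A) gives an error $O(n^{-1/2})$ with $K\le e^{2\eps}/(1-\delta)$. Hence the order $n^{-1/2}$ in Theorem \ref{lower}(C) is attained with $K$ arbitrarily close to $1$. The choice $m=\lfloor n/\log n\rfloor$, $\eps=1/n$ gives $K\to1$ and an error $O(n^{-1/2}\log^{5/6}n)$.
\end{remark}

\begin{remark}
The lower bounds for $R$ use only finite moving averages, which may be long and need not be invertible. They concern the Kolmogorov distance, that is, one-sided coverage, for pivots normalized by $\sigma_v$. We claim no lower bound for symmetric two-sided intervals or for Studentized pivots.
\end{remark}

\section{Randomized confidence intervals based on the filtered data}\label{CI}

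The filter of Theorem \ref{optimal}(A) nearly preserves the variance of every linear statistic, and not only that of the mean. It can therefore be combined with Studentization. Write $Y=(Y_1,\dots,Y_N)^\top$, and let $X^*$ be a Gaussian vector with the mean and covariance matrix of $(X_1,\dots,X_N)^\top$.

\begin{thm}\label{convex}
Let $m,n,\eps,\ell$ and $u$ be as in Theorem \ref{optimal}(A), and let $\beta<\infty$. For every $a\in\A$ and every nonrandom $k\times N$ matrix $M$ of rank $k$,
\[
E\sup_B\big|P_{X|u}(MY\in B)-P(MX^*\in B)\big|\le C\big(k^{7/4}\beta\,m^{-1/2}\ell^{1/3}+k^{1/2}\eps\big),
\]
where $B$ ranges over the convex Borel subsets of $\mathbb R^k$.
\end{thm}

For such a matrix $M$ with $k\ge2$ and a cutoff $t>0$, consider the interval
\[
\mathcal I(x):=\big[\,z_1\pm t\,(z_2^2+\dots+z_k^2)^{1/2}\,\big],\qquad z=Mx,\quad x\in\mathbb R^N .
\]
Batch means intervals have this form. So do intervals Studentized by finitely many cosine transforms (cf.\ M\"uller \cite{Mu}).

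\begin{corollary}\label{cor}
Let $\beta<\infty$ and $\eps=m^{-1/2}$, where $m<n$ and $2\le\log m\le m/200$. Then
\[
\sup_{a\in\A}\big|P_{X,u}(\mu\in\mathcal I(Y))-P(\mu\in\mathcal I(X^*))\big|\le Ck^{7/4}\beta\,m^{-1/2}\log^{1/3}m .
\]
\end{corollary}

The interval $\mathcal I(Y)$ is computed from the data and $u$ alone. If $\mathcal I$ has been calibrated for Gaussian processes with spectra in some class, then $\mathcal I(Y)$ is calibrated, up to the stated error, for all linear processes with these spectra. The Gaussian calibration itself still requires assumptions on the spectrum.

\begin{remark}
Let $X_j=\mu+\sigma(\zeta_j-\zeta_{j-1})$ with $\sigma>0$ unknown, and let $N$ be even. Let $z_1$ be the mean and $z_2$ half the difference of the means of the two halves of the sample. For the unfiltered data,
\[
z_1-\mu=\sigma(\zeta_N-\zeta_0)/N,\qquad z_2=\sigma(2\zeta_{N/2}-\zeta_0-\zeta_N)/N .
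\]
For Gaussian innovations, $\sqrt3(z_1-\mu)/|z_2|$ is standard Cauchy, which gives an exact 95\% interval. For other innovations the coverage of this interval does not change with $N$; for random signs it equals $1$. After filtering with $m$ about $n/2$, the coverage is $0.95+O(\beta n^{-1/2}\log^{1/3}n)$ and the expected length is still $O(\sigma/n)$.
\end{remark}

\section{Proofs}\label{proofs}

Given the weights, each pivot is a weighted sum of the innovations. For the upper bounds we show that its coefficients are spread out. For the lower bounds we choose a process whose spectrum lies in a band of low frequencies that the weights fail to scramble.

For $b\in\ell^2(\mathbb Z)$ let $\hat b(\lambda):=\sum_kb_ke^{ik\lambda}$. Let $\|\cdot\|$ be the norm of $L^2([-\pi,\pi],d\lambda/2\pi)$, so that $\|\hat b\|=\|b\|_2$. Real sequences correspond to \emph{Hermitian} functions, those with $g(-\lambda)=\overline{g(\lambda)}$. With $a_k=0$ for $k<0$,
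\begin{equation}\label{b}
\bar X_v-\mu=\sum_kb_k\zeta_{-k},\quad b_k=\sum_{j=1}^nv_ja_{k+j},\quad\hat b=V\hat a,\quad V(\lambda):=\sum_{j=1}^nv_je^{-ij\lambda}.
\end{equation}
Since $V(0)=1$, the function $V$ has finitely many zeros, and $\sigma_v=\|b\|_2>0$. The function $V$ of the sample mean $\bar X_n$ is denoted by $D_n$. Thus $|D_n(\lambda)|=|\sin(n\lambda/2)|/|n\sin(\lambda/2)|$.

For real $b\ne0$ put
\[
s(b):=\frac{\sum_kb_k^3}{\|b\|_2^3},\qquad L(b):=\frac{\|b\|_3^3}{\|b\|_2^3},\qquad\rho(b):=\frac{\|b\|_\infty}{\|b\|_2}.
\]
These functions are continuous on $\ell^2\setminus\{0\}$, and $|s|\le L\le\rho\le1$. The Berry--Esseen inequality for independent summands and the Cauchy--Schwarz inequality give
\begin{equation}\label{BE}
\Delta^c(v,a)\le C\beta\,EL(b),\qquad L(b)\le\|b\|_4^2/\|b\|_2^2 .
\end{equation}

Every nonzero Hermitian $g\in L^2$ is the limit of the partial sums of its Fourier series. Shifting the coefficients of a nonzero partial sum gives a finitely supported member of $\A$, and a shift changes neither the law of the pivot nor $\sigma_v$, $s$, $\rho$. We refer to this approximation as \emph{truncating and shifting}.

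\begin{lemma}\label{skew}
Under (\ref{S}), $\Delta(v,a)\ge c_\zeta|Es(b)|-C_\zeta E\rho(b)^2$.
\end{lemma}

\begin{proof}
Fix $b$ with $\|b\|_2=1$, and put $S=\sum b_k\zeta_{-k}$, $s=s(b)$, $\rho=\rho(b)$. There is $t_0>0$ such that $\log Ee^{it\zeta}=-t^2/2-i\kappa t^3/6+O(t^4)$ for $|t|\le t_0$. Since $\sum b_k^4\le\rho^2$, for $\rho|t|\le t_0$ we get
\[
Ee^{itS}=\exp\{-t^2/2-i\kappa st^3/6+O(\rho^2t^4)\}.
\]
The exponential function is $1$-Lipschitz on the left half-plane, $|\sin y-y|\le y^2$, and $|s|\le\rho$. Therefore
\[
\big|E\sin(tS)+\kappa st^3e^{-t^2/2}/6\big|\le C_\zeta\rho^2(t^2+t^6).
\]
This also holds for $\rho|t|>t_0$, because then each term on the left obeys the bound separately. Let
\[
H(x):=xe^{-x^2/2}=(2\pi)^{-1/2}\int te^{-t^2/2}\sin(tx)\,dt .
\]
Integration gives $|EH(S)+c_1\kappa s|\le C_\zeta\rho^2$, with an absolute constant $c_1>0$. Now average over $v$. As $\int H\,d\Phi=0$, integration by parts gives $|EH(G(v))|\le\Delta(v,a)\int|H'|$, and the lemma follows.
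\end{proof}

In what follows $I$ is the indicator function of $[-h,h]$, so that $\|I\|=(h/\pi)^{1/2}$.

\begin{lemma}\label{packet}
Under (\ref{S}) there is $h_0\in(0,1]$, depending only on the law of $\zeta$, with the following property. Let $0<h\le h_0$, and let $g\in L^2$ be nonrandom, Hermitian and zero outside $[-h,h]$. Suppose that, for some real random variable $\tau=\tau(v)$,
\begin{equation}\label{close}
E\|Vg-e^{i\tau\lambda}I\|\le\|I\|/100 .
\end{equation}
Then the sequence $b$ with $\hat b=Vg$ satisfies $\rho(b)\le\|I\|$ and $Es(b)\ge\|I\|/2$. Moreover, $R(v)\ge c_\zeta h^{1/2}$.
\end{lemma}

\begin{proof}
If $\hat f$ vanishes outside $[-h,h]$, then $\|f\|_\infty\le\|I\|\,\|f\|_2$ by the Cauchy--Schwarz inequality. This bounds $\rho(b)$. For two real unit vectors $f,f'$ of this kind it also gives
\[
\Big|\sum f_k^3-\sum f_k'^3\Big|\le3\|f-f'\|_\infty\le3\|I\|\,\|f-f'\|_2 .
\]
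Let $b'$ be the real sequence with transform $e^{i\tau\lambda}I$. The normalized versions of $b$ and $b'$ are at distance at most $2\|b-b'\|_2/\|I\|$. Hence $|s(b)-s(b')|\le6\|b-b'\|_2$. The phases cancel in the convolution formula for $\sum b_k'^3$, so that
\[
\sum_kb_k'^3=\frac1{4\pi^2}\iint I(\lambda)I(\lambda')I(\lambda+\lambda')\,d\lambda\,d\lambda'=\frac{3h^2}{4\pi^2}.
\]
Thus $s(b')=\frac34\|I\|$, and $Es(b)\ge(\frac34-\frac6{100})\|I\|\ge\|I\|/2$. Truncating and shifting $g$, and using Lemma \ref{skew} and dominated convergence, we obtain $R(v)\ge c_\zeta\|I\|-C_\zeta\|I\|^2$. It remains to take $h_0$ small.
\end{proof}

\subsection*{Proof of Theorem \ref{lower}}

(A) The functions $g_r=V^{-1}\mathbf 1\{|V|>1/r\}$ are bounded and Hermitian, and $Vg_r\to1$ in $L^2$. Truncating and shifting gives members of $\A$ along which $G(v)$ converges in distribution to $\zeta$. The claim follows by letting $t$ range over the continuity points of the distribution function of $\zeta$.

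(B) The variables $v_j-1/n$ are exchangeable, have sum zero and have variance $(K-1)/n^2$. Their correlations therefore equal $-1/(n-1)$, and
\begin{equation}\label{exch}
E|V-D_n|^2=\frac{K-1}{n-1}\,(1-|D_n|^2)\le\frac{2K}n\,(1-|D_n|^2).
\end{equation}
Put $\eta=10^{-5}$ and
\begin{equation}\label{g}
\mathcal E:=\{|\lambda|\le h:\ n|\lambda|\le\pi\ \text{ or }\ |\sin(n\lambda/2)|\ge\eta\},\qquad g:=\mathbf 1_{\mathcal E}/D_n .
\end{equation}
The set $[-h,h]\setminus\mathcal E$ is covered by intervals of length $2\pi\eta/n$ centered at the points $2\pi k/n$, $1\le|k|\le nh/\pi$. Hence $\|I-\mathbf 1_{\mathcal E}\|\le(2\eta)^{1/2}\|I\|\le\|I\|/200$.

If $n|\lambda|\le\pi$, then $|D_n|\ge2/\pi$ and $1-|D_n|^2\le(n\lambda)^2/12$. On the rest of $\mathcal E$ we have $|D_n|\ge2\eta/(nh)$. Consequently, on $\mathcal E$,
\begin{equation}\label{gbound}
|g|\le C(1+nh),\qquad(1-|D_n|^2)/|D_n|^2\le(nh/\eta)^2 .
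\end{equation}
Together with (\ref{exch}), this gives $E\|Vg-\mathbf 1_{\mathcal E}\|^2\le2Knh^2\eta^{-2}\|I\|^2$. Thus Lemma \ref{packet} applies with $\tau=0$ whenever
\begin{equation}\label{h}
0<h\le\min(h_0,\eta/300)\,(Kn)^{-1/2}.
\end{equation}
The largest such $h$ gives the claim.

(C) We have $|V(\lambda)-1|\le n|\lambda|\sum|v_j|$ and $E\sum|v_j|\le K^{1/2}$. Apply Lemma \ref{packet} with $g=I$, $\tau=0$ and $h=\min(h_0,1/100)/(nK^{1/2})$. \qed

\subsection*{Proof of Theorem \ref{multi}}

Put $y_j:=|w_j-1|$ and $\theta:=2/e$. The latter is the mean absolute deviation of a Poisson(1) variable.

\begin{lemma}\label{weights}
(i) For real $t_1,\dots,t_n$, $E|\sum_jt_j(y_j-\theta)|^8\le C(\sum_jt_j^2)^4$. In particular, $P(\sum_jy_j<n/2)\le Cn^{-4}$.

\noindent(ii) If $\|a\|_2=1$ and $b_k=\sum_jy_ja_{k+j}$, then $P(\|b\|_2\le r)\le Crn^{-1/2}$ for all $r\ge1$.
\end{lemma}

\begin{proof}
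Let $\Pi_x$ denote a Poisson variable with mean $x$, and let $A\subset\{1,\dots,n\}$ have at most $3n/4$ elements. The density of $(w_j)_{j\in A}$ with respect to the law of independent Poisson(1) variables is at most
\begin{equation}\label{density}
\max_kP(\Pi_{n-|A|}=k)\big/P(\Pi_n=n)\le C .
\end{equation}
Split $\{1,\dots,n\}$ into two such sets and apply the Marcinkiewicz--Zygmund inequality to each. This proves the moment bound in (i). The second claim in (i) follows because $\theta>1/2$.

For (ii), let $S(\lambda)=\sum_jy_je^{-ij\lambda}$. We first show that
\begin{equation}\label{small}
\sup_\lambda P(|S(\lambda)|\le r)\le Crn^{-1/2},\qquad r\ge1 .
\end{equation}
We may assume that $n$ is large and $r\le n^{1/2}$. If $|\lambda|\le1/n$, then $\Re S(\lambda)\ge\frac12\sum y_j$, and (i) gives (\ref{small}).

If $1/n<|\lambda|\le\pi$, take $q=\min(\lfloor n/4\rfloor,\lfloor\pi/|\lambda|\rfloor)$. Then $1/5\le q|\lambda|\le\pi$, so $|1-e^{-iq\lambda}|\ge c$. Using consecutive blocks of length $2q$, choose $\lfloor n/4\rfloor$ disjoint pairs $(j,j+q)$. By (\ref{density}) and Chebyshev's inequality, outside an event of probability $C/n$, at least $cn$ of the pairs have $y_j\ne y_{j+q}$. Condition on the unordered values of $w$ in each pair and on all the other coordinates. By exchangeability, $S(\lambda)$ is then a constant plus a sum of the numbers
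\[
\tfrac12|y_j-y_{j+q}|\,e^{-ij\lambda}(1-e^{-iq\lambda})
\]
with independent symmetric signs. Either $cn$ of their real parts or $cn$ of their imaginary parts have absolute value at least $c$. Erd\H{o}s' inequality \cite{E} states that a sum with independent symmetric signs, having $k$ real coefficients of absolute value at least $x$, falls into a given interval of length $x$ with probability at most $Ck^{-1/2}$. This proves (\ref{small}).

Finally, $\|b\|_2^2$ is the integral of $|S|^2$ with respect to the probability measure $|\hat a|^2d\lambda/2\pi$. If $\|b\|_2\le r$, this measure gives mass at least $3/4$ to $\{\lambda:|S(\lambda)|\le2r\}$. Markov's inequality, Fubini's theorem and (\ref{small}) now give (ii).
\end{proof}

(A) By scale invariance we may take $\|a\|_2=1$ and, when $\sum y_j>0$, use the weights $y_j$ in place of $v^{(n)}_j$. Write $b=f+\tilde f$, where
\[
f_k:=\theta\sum_{j=1}^na_{k+j},\qquad\tilde f_k:=\sum_{j=1}^n(y_j-\theta)a_{k+j}.
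\]
Lemma \ref{weights}(i) gives $E\|\tilde f\|_8^8\le C\sum_k(\sum_ja_{k+j}^2)^4\le Cn$. Hence, outside an event of probability $Cn^{-3/5}$, we have $\sum y_j>0$ and $\|\tilde f\|_\infty\le n^{1/5}$.

Next we use the smoothness of $f$, as in the proof of \cite[Theorem 18.6.5]{IL}. The increments $f_{k+1}-f_k=\theta(a_{k+n+1}-a_{k+1})$ have $\ell^2$ norm at most $2$, so $|f_{k+j}-f_k|\le2j^{1/2}$. With $x=\|f\|_\infty$, there are thus at least $x^2/16$ indices at which $|f_k|\ge x/2$. If $x\ge4\|\tilde f\|_\infty$, then $|b_k|\ge x/4$ at these indices, and $\|b\|_2^2\ge x^4/256$. In all cases, therefore,
\[
\|b\|_\infty\le4\|b\|_2^{1/2}+5\|\tilde f\|_\infty .
\]
Outside the exceptional event this yields
\[
\rho(b)\le4\min(1,\|b\|_2^{-1/2})+5\min(1,n^{1/5}/\|b\|_2).
\]
By Lemma \ref{weights}(ii), for $r\ge1$,
\begin{align*}
E\min(1,\|b\|_2^{-1/2})&\le\int_0^1\min(1,Cn^{-1/2}t^{-2})\,dt\le Cn^{-1/4},\\
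E\min(1,r/\|b\|_2)&\le\int_0^1\min(1,Crn^{-1/2}t^{-1})\,dt\le Crn^{-1/2}\log n .
\end{align*}
Thus, uniformly in $a\in\A$,
\begin{equation}\label{rho}
E\rho(b)\le Cn^{-1/4},\qquad E\rho(b)^2\le Cn^{-3/10}\log n .
\end{equation}
The rate in (A) follows from (\ref{BE}). Without a third moment, Lindeberg's theorem shows that the conditional Kolmogorov distance tends to zero uniformly as $\rho(b)\to0$. So (\ref{rho}) still gives $R^c(v^{(n)})\to0$.

For use in (C), note that $\|f\|_\infty\le\|a\|_1$. The same estimates therefore give
\begin{equation}\label{rho1}
E\rho(b)=O(n^{-3/10}\log n)\qquad\text{for each fixed summable }a\in\A .
\end{equation}

(B) The weights $v^{(n)}$ are exchangeable. Since $E\sum y_j^2=n-1$, their variance inflation satisfies $K\le4+nP(\sum y_j<n/2)\le C$. Apply Theorem \ref{lower}(B).

(C) From now on $b$ is again formed with the normalized weights $v^{(n)}$. Put $\eta_n':=\max(\eta_n^{1/2},n^{-1/40})$ and
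\[
O_n:=\{a\in\A:\ Es(b)>\eta_n'n^{-1/4}\}.
\]
These sets are open, by dominated convergence. By Lemma \ref{skew} and (\ref{rho}), for large $n$ every $a\in O_n$ has $\Delta(v^{(n)},a)>\eta_nn^{-1/4}$. By Baire's theorem it suffices to show that $\bigcup_{n\ge n_0}O_n$ is dense for each $n_0$.

Fix a finitely supported $a^0\in\A$ and a small $\delta>0$. Let $h=\delta^2n^{-1/2}$. This satisfies (\ref{h}), because $K\le C$. With $g$ as in (\ref{g}), let $a^1$ be the two-sided sequence with transform $\delta g/(nh\|I\|)$. By (\ref{gbound}), $\|a^1\|_2\le C\delta$ for large $n$. Let $b^0,b^1$ correspond to $a^0,a^1$ as in (\ref{b}). Then $E\|b^0\|_2^2\le K\|a^0\|_1^2/n$. By (\ref{close}) and Markov's inequality, $\|b^1\|_2\ge(2\delta n^{1/2})^{-1}$ with probability at least $49/50$. Hence $\omega:=\|b^1\|_2^2/(\|b^0\|_2^2+\|b^1\|_2^2)$ satisfies
\[
E(1-\omega^{3/2})\le\tfrac32\big(\tfrac1{50}+4\delta^2K\|a^0\|_1^2\big)\le\tfrac14
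\]
when $\delta$ is small enough, depending only on $a^0$.

Now put $a_k=a^0_k+a^1_{k-r}$ for $k\ge0$. For each value of the weights, as $r\to\infty$,
\[
s(b)\to\omega^{3/2}s(b^1)+(1-\omega)^{3/2}s(b^0).
\]
Lemma \ref{packet} gives $|s(b^1)|\le\|I\|$ and $Es(b^1)\ge\|I\|/2$. By (\ref{rho1}), the expectation of the limit is therefore at least
\[
\tfrac14\|I\|-E\rho(b^0)=\frac{\delta}{4\sqrt\pi}\,n^{-1/4}-O(n^{-3/10}\log n).
\]
So $a\in O_n$ if first $n$ and then $r$ is taken large. Since $\|a-a^0\|_2\le C\delta$, the proof is complete. \qed

\subsection*{Proof of Theorem \ref{optimal}}

We use two standard inequalities for a trigonometric polynomial $F$ of degree at most $q$:
\begin{equation}\label{growth}
|F(z)|\le e^{q|\Im z|}\sup_{\mathbb R}|F|\quad(z\in\mathbb C),\qquad\sup_{\mathbb R}|F'|\le q\sup_{\mathbb R}|F| .
\end{equation}
Part (A) rests on two lemmas. Let $\langle x\rangle$ denote the distance from $x$ to $\pi\mathbb Z$.

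\begin{lemma}\label{trig}
Let $J\ge1$ be an integer, let $x,y,z$ be real, and put $\xi=\min(\langle x\rangle,\langle y\rangle,\langle z\rangle)$. Then
\[
\sum_{j=1}^J\frac{\sin^2(jx)\sin^2(jy)\sin^2(jz)}{j^2}\ge\frac cJ\min\{(J\xi)^6,J\xi\}.
\]
\end{lemma}

\begin{proof}
We may assume that $\xi=\langle x\rangle>0$. Put $Q=\min(J,\lfloor\pi/(2\xi)\rfloor)\ge1$ and $t=Q\xi/\pi\le1/2$. There is $j_0\in\{1,\dots,Q\}$ with $|\sin j_0y|\ge t$. Indeed, take $j_0=Q$ if $Q\langle y\rangle\le\pi/2$, and $j_0=\lfloor\pi/(2\langle y\rangle)\rfloor$ otherwise.

Let $A_y=\{1\le j\le Q:|\sin jy|\ge t/2\}$. The function $j\mapsto|\sin jy|$ is even and subadditive. Hence, for every $1\le j\le Q$, at least one of $j$ and $|j-j_0|$ lies in $A_y$. It follows that $|A_y|\ge Q/3$, and likewise $|A_z|\ge Q/3$.

Let $B=\{1\le j\le Q:|\sin jy|\ge t/4,\ |\sin jz|\ge t/4\}$, and take $(j,k)\in A_y\times A_z$. If neither $j$ nor $k$ is in $B$, then $|\sin jz|<t/4$ and $|\sin ky|<t/4$, and subadditivity gives $|j-k|\in B$. Counting pairs, we get $Q^2/9\le4Q|B|$.

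Since $|\sin jx|\ge2j\xi/\pi$ for $j\le Q$, the sum in the lemma is at least $c|B|\xi^2t^4\ge cQ^5\xi^6$. Either $Q=J$ or $Q\ge\pi/(4\xi)$, and the claim follows.
\end{proof}

\begin{lemma}\label{filter}
Let $1\le\ell=\log(1/\eps)\le m/400$. There is a random polynomial $U(\lambda)=\sum_{j=0}^mu_je^{-ij\lambda}$ with real coefficients such that, for every realization,
\begin{equation}\label{flat}
U(0)=1,\qquad e^{-\eps}\le|U(\lambda)|\le e^\eps\quad(\lambda\in\mathbb R),
\end{equation}
and such that, for every nonrandom $f\in\ell^2(\mathbb Z)$, the sequence $b$ with $\hat b=U\hat f$ satisfies
\begin{equation}\label{L4}
E\|b\|_4^4\le C\ell^{2/3}m^{-1}\|f\|_2^4 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a random phase.} Put
\[
J=\lfloor m/(400\ell)\rfloor,\qquad T=m/200,\qquad\Lambda=T/J\in[2\ell,4\ell].
\]
Let $\chi_1,\dots,\chi_{4J}$ be independent, each being the average of four independent uniform variables on $[-1,1]$. Then $|\chi_k|\le1$ and $|Ee^{it\chi_k}|\le(1+ct^2)^{-2}$. With $x_k=\pi k/(2J)$, define
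\begin{equation}\label{phi}
p_j:=\frac1{4J}\sum_{k=1}^{4J}\chi_k\cos jx_k,\qquad\phi(\lambda):=2T\sum_{j=1}^{2J-1}\Big(1-\frac j{2J}\Big)p_j\frac{\sin j\lambda}j .
\end{equation}
Let $F_q(\lambda)=\sum_{|j|<q}(1-|j|/q)e^{ij\lambda}\ge0$ be the Fej\'er kernel. Then
\[
\frac{\phi'(\lambda)}T+p_0=\frac1{8J}\sum_{k=1}^{4J}\chi_k\big\{F_{2J}(\lambda-x_k)+F_{2J}(\lambda+x_k)\big\}.
\]
The right side is a convex combination of the $\chi_k$, because $\sum_kF_{2J}(\lambda\pm x_k)=4J$. Hence
\begin{equation}\label{slope}
\sup_{\mathbb R}|\phi'|\le2T .
\end{equation}

\emph{Step 2: the bound (\ref{L4}) for the multiplier $e^{i\phi}$.} Let $\lambda_1+\dots+\lambda_4=0$, and put $x=(\lambda_1+\lambda_2)/2$, $y=(\lambda_1+\lambda_3)/2$, $z=(\lambda_2+\lambda_3)/2$. Then
\[
S_j:=\sum_{l=1}^4\sin j\lambda_l=4\sin(jx)\sin(jy)\sin(jz).
\]
By (\ref{phi}), $\sum_l\phi(\lambda_l)=\sum_kd_k\chi_k$, where
\[
d_k=\frac T{2J}\sum_{j=1}^{2J-1}\Big(1-\frac j{2J}\Big)\frac{S_j}j\cos jx_k .
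\]
The vectors $(\cos jx_k)_{k\le4J}$, $1\le j<2J$, are orthogonal and have squared length $2J$. With $\xi$ as in Lemma \ref{trig}, we obtain
\[
\sum_kd_k^2\ge\frac{T^2}{8J}\sum_{j=1}^J\frac{S_j^2}{j^2}\ge c\Lambda^2\min\{(J\xi)^6,J\xi\}.
\]
It follows that
\[
\Big|E\exp\Big(i\sum_l\phi(\lambda_l)\Big)\Big|\le\Big(1+c\sum_kd_k^2\Big)^{-2}\le W(\xi)\le W(\langle x\rangle)+W(\langle y\rangle)+W(\langle z\rangle),
\]
where $W(t):=(1+c\Lambda^2\min\{(Jt)^6,Jt\})^{-2}$. Moreover,
\begin{equation}\label{W}
\int_0^\infty W(t)\,dt\le CJ^{-1}(\Lambda^{-1/3}+\Lambda^{-2})\le C\ell^{2/3}/m .
\end{equation}

Let $f$ be real and $\hat b=e^{i\phi}\hat f$. Since $\phi$ is odd, $b$ is real, and
\[
\|b\|_4^4=\frac1{(2\pi)^3}\int_{[-\pi,\pi]^3}\prod_{l=1}^4\hat b(\lambda_l)\,d\lambda_1d\lambda_2d\lambda_3 .
\]
For fixed $\lambda_1+\lambda_2$, the integral of $\prod_l|\hat f(\lambda_l)|$ with respect to $d\lambda_1d\lambda_3/(2\pi)^2$ is at most $\|f\|_2^4$. This follows by applying the Cauchy--Schwarz inequality once in each variable. So we may take the expectation inside the integral, and the term $W(\langle x\rangle)$ contributes at most $C\|f\|_2^4\int_0^\infty W$. The other two terms are symmetric to it. By (\ref{W}), the bound (\ref{L4}) holds with $e^{i\phi}$ in place of $U$. It extends to complex $f$ by taking real and imaginary parts.

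\emph{Step 3: reduction to a polynomial.} By (\ref{growth}) and (\ref{slope}), $|\phi'(z)|\le2eT$ when $|\Im z|\le1/(2J)$. Hence $|e^{i\phi(z)}|\le e^{e\Lambda}$ in that strip. By Cauchy's estimates, the $r$th derivative of $e^{i\phi}$ is bounded on $\mathbb R$ by $(2Jr)^re^{e\Lambda}$.

Favard's theorem \cite[Chapter 7]{DL} states that a smooth real $2\pi$-periodic function $F$ is within uniform distance $\frac\pi2(\nu+1)^{-r}\sup|F^{(r)}|$ of a trigonometric polynomial of degree at most $\nu$. Take $\nu=\lfloor m/4\rfloor$ and $r=\lceil8\Lambda\rceil\le9\Lambda$. Since $\nu+1\ge50\Lambda J$, we have $2Jr/(\nu+1)\le9/25<1/e$. Treating real and imaginary parts separately, we find that $e^{i\phi}$ is within $\pi e^{(e-8)\Lambda}\le\pi\eps^{10}$ of a trigonometric polynomial of degree at most $\nu$.

The de la Vall\'ee Poussin kernel $\mathcal V=2F_{2\nu}-F_\nu$ reproduces such polynomials, and $\int_{-\pi}^\pi|\mathcal V|\,dt/2\pi\le3$. Define
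\begin{equation}\label{U}
P(\lambda):=\int_{-\pi}^\pi\mathcal V(t)e^{i\phi(\lambda-t)}\frac{dt}{2\pi},\qquad U(\lambda):=e^{-2i\nu\lambda}\frac{P(\lambda)}{P(0)} .
\end{equation}
Then $P$ is Hermitian, has degree less than $2\nu$, and satisfies $|P-e^{i\phi}|\le4\pi\eps^{10}\le\eps/8$. Therefore $U$ has the required form and satisfies (\ref{flat}).

The Fourier coefficients of $e^{i\phi(\lambda-t)}\hat f(\lambda)$ have the same moduli as those of $e^{i\phi(\lambda)}\hat f(\lambda+t)$. So Step 2 applies to them for every $t$. Minkowski's integral inequality for the norm $(E\|\cdot\|_4^4)^{1/4}$ now gives (\ref{L4}).
\end{proof}

(A) Let $u$ be the filter of Lemma \ref{filter}. The weights generated by it have $V=D_NU$. Thus $\hat b=U\hat f$, where $\hat f=D_N\hat a$ and $\|f\|_2^2=\Var\bar X_N$. Property (\ref{faithful}) follows from (\ref{flat}). By (\ref{BE}), (\ref{flat}) and (\ref{L4}),
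\[
\Delta^c(v,a)\le C\beta\,\frac{(E\|b\|_4^4)^{1/2}}{e^{-2\eps}\|f\|_2^2}\le C\beta\,m^{-1/2}\ell^{1/3}.
\]

(B) We first show that faithful weights must come from a filter. Fix a realization of $v$ that satisfies (\ref{faithful}). By truncating and shifting,
\[
e^{-\eps}\|D_Ng\|\le\|Vg\|\le e^\eps\|D_Ng\|
\]
for all Hermitian $g\in L^2$, and in particular for indicators of symmetric sets. Since $|V|$ and $|D_N|$ are even and continuous, $e^{-\eps}|D_N|\le|V|\le e^\eps|D_N|$ everywhere. Hence $V$ vanishes at the $N-1$ simple zeros of $D_N$. Division of polynomials gives $V=D_NU$, where $U(\lambda)=\sum_{j=0}^mu_je^{-ij\lambda}$ has real coefficients and satisfies (\ref{flat}).

Next we show that there are a nonrandom $h$, with $c_\zeta\ell^{2/3}/m\le h\le h_0$, and a real $\tau=\tau(v)$ such that
\begin{equation}\label{delay}
|U(\lambda)-e^{i\tau\lambda}|\le0.007\qquad\text{for }|\lambda|\le h .
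\end{equation}
If $\ell<6$, take $\tau=0$ and $h=\min(h_0,1/300)/m$. This works because $|U'|\le2m$ on $\mathbb R$, by (\ref{growth}).

Let $\ell\ge6$ and $r=\ell/(2m)$. The trigonometric polynomial $U(z)U(-z)-1$ has degree at most $m$. On the real line it equals $|U|^2-1$, so it is bounded there by $4\eps$. By (\ref{growth}),
\[
|U(z)U(-z)-1|\le4\eps e^{\ell/2}=4e^{-\ell/2}<1\qquad\text{for }|z|\le r .
\]
Thus $U$ has no zeros in this disc, and $U=e^\psi$ there, with $\psi(z)=\sum_{k\ge1}\psi_kz^k$. By (\ref{growth}) again, $\Re\psi\le\eps+\ell/2\le\ell$ in the disc. Carath\'eodory's inequality gives $|\psi_k|\le2\ell r^{-k}$.

For real $\lambda$ we have $\psi(-\lambda)=\overline{\psi(\lambda)}$. So $\Im\psi(\lambda)$ is odd and has no quadratic term; this is the source of the exponent $1/3$. With $\tau=\Im\psi_1$,
\[
|\Re\psi(\lambda)|\le\eps\le e^{-6},\qquad|\Im\psi(\lambda)-\tau\lambda|\le4\ell\,|\lambda/r|^3\qquad\text{for }|\lambda|\le r/2 .
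\]
Take $h=\min(h_0,1/10)\,r\ell^{-1/3}$, and note that $r\ell^{-1/3}=\ell^{2/3}/(2m)\le1$. Then the left side of (\ref{delay}) is at most $(e^\eps-1)+0.004<0.007$, as required.

Finally, let $\mathcal E=\{|\lambda|\le h:|D_N(\lambda)|>\eta\}$, with $\eta>0$ so small that $\|I-\mathbf 1_{\mathcal E}\|\le0.003\|I\|$. For $g=\mathbf 1_{\mathcal E}/D_N$ we have $Vg=U\mathbf 1_{\mathcal E}$, so (\ref{delay}) implies (\ref{close}). Lemma \ref{packet} gives $R(v)\ge c_\zeta h^{1/2}\ge c_\zeta m^{-1/2}\ell^{1/3}$. \qed

\subsection*{Proof of Theorem \ref{convex}}

Let $X=(X_1,\dots,X_N)^\top$. Its covariance matrix is positive definite, since a nonzero trigonometric polynomial has finitely many zeros. Given $u$, the vector $Y$ has the same mean as $X$. Invertible affine maps preserve convexity, so we may assume that $\mu=0$ and that $MX$ has identity covariance matrix. Then
\[
(MX)_l=\sum_jf^{(l)}_j\zeta_{-j},\qquad(MY)_l=\sum_jb^{(l)}_j\zeta_{-j},\qquad\hat b^{(l)}=U\hat f^{(l)},
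\]
where $f^{(1)},\dots,f^{(k)}$ are orthonormal. By (\ref{flat}), the conditional covariance matrix $\Sigma$ of $MY$ has all its eigenvalues in $[e^{-2\eps},e^{2\eps}]$.

We apply Bentkus' inequality \cite{Be} (see also \cite{Ra}). It states that if $Z_j$ are independent centered vectors in $\mathbb R^k$ whose sum has identity covariance matrix, then the law of the sum differs from the standard normal law on convex sets by at most $Ck^{1/4}\sum_jE|Z_j|^3$. Given $u$, the distance on convex sets between the law of $MY$ and $\mathcal N(0,\Sigma)$ is therefore at most
\[
Ck^{1/4}\beta\sum_j\Big(\sum_{l=1}^k|b^{(l)}_j|^2\Big)^{3/2}\le Ck^{3/4}\beta\sum_{l=1}^k\|b^{(l)}\|_3^3\le Ck^{3/4}\beta\sum_{l=1}^k\|b^{(l)}\|_4^2 .
\]
By (\ref{L4}), its expectation is at most $Ck^{7/4}\beta m^{-1/2}\ell^{1/3}$. The Kullback--Leibler divergence of $\mathcal N(0,\Sigma)$ from the standard normal law is at most $Ck\eps^2$. Pinsker's inequality supplies the remaining term $Ck^{1/2}\eps$. \qed

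\subsection*{Proof of Corollary \ref{cor}}

The interval $\mathcal I(x)$ misses $\mu$ exactly when $Mx$ lies in one of the two disjoint convex sets $\{z:\pm(z_1-\mu)>t(z_2^2+\dots+z_k^2)^{1/2}\}$. Apply Theorem \ref{convex} to each of them, with $\ell=\frac12\log m$, and use $\beta\ge1$. \qed

\end{document}
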